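# Online Convex Optimization Against Tuned Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free algorithms provably match the regret *bound* of tuned gradient descent, but experiments compare them with its actual *loss*. We determine how well they can do in the second comparison. Consider a learner that sees one gradient per round, at the point it plays. Up to logarithms, its loss can stay within $1+\|u\|T^a+\eta T^b$ of the loss of gradient descent, for every starting point $u$ and learning rate $\eta$, if and only if
$$a\ge 1/2,\qquad b\ge 4/3,\qquad a+b\ge 2 .$$
The price of not tuning is therefore polynomial in $T$, even for randomized learners. We give a simple algorithm that attains the whole frontier. We also show that the price becomes polylogarithmic if the learner may choose where its one gradient is evaluated.

## 1 Online Convex Optimization and Tuning

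In online convex optimization, a learner plays points $w_1,\dots,w_T$ in a real Hilbert space $W$ and pays $\ell_t(w_t)$ in round $t$. Our losses are convex and, after normalization, 1-Lipschitz. Two definitions set up the problem:

**First-order learner:** An algorithm that plays $w_t$ and then observes only a subgradient $g_t\in\partial\ell_t(w_t)$. It may know $T$.

**Run:** A $(u,\eta)$-run is a trajectory of gradient descent on the same losses: $y_1=u$ and $y_{t+1}=y_t-\eta h_t$, where $h_t\in\partial\ell_t(y_t)$.

The regret against a run is
$$R_T(u,\eta)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(y_t).$$
Setting $\eta=0$ gives the usual regret $R_T(u)$. Our upper bounds hold for every choice of the $h_t$. Our lower bounds use differentiable losses, so no choice arises.

Gradient descent from the origin has regret at most $\|u\|^2/(2\eta)+\eta T/2$ [2]. Parameter-free algorithms match the best value of this bound up to logarithms, without being given $\eta$ [3, 4]. Cutkosky and Boahen [1] also removed the need for a known gradient bound, at a price that was refined in [5, 6, 7]. Their experiments test a stronger property than their theorems. They plot the one-pass loss of each competing optimizer against its learning rate, and ask whether their algorithm RescaledExp is as good as the lowest point of the curve. A bound on $R_T(u)$ does not settle this, because a run can have much smaller loss than every fixed point.

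The natural target is $R_T(u,\eta)\le\tilde O(1+\|u\|\sqrt T+\eta T)$, since $\eta T$ is a term that gradient descent already pays in its own bound. Here $\tilde O$ hides powers of $\log(2+T+\|u\|+\eta)$. *Can a learner with no learning rate match the actual loss of every run in this sense?*

The best earlier guarantee we know of comes from dynamic regret. Jacobsen and Cutkosky [8] obtain $\tilde O(1+\sqrt{(M^2+MP)T})$ against any sequence of radius $M$ and path length $P$. For a run this gives $\tilde O(1+\|u\|\sqrt T+\eta T^{3/2})$, which is linear in $T$ at the standard rate $\eta=1/\sqrt T$. Hall and Willett [9] compete with sequences that follow dynamics the learner can evaluate, and Gupta and Roughgarden [10] select a step size from sample problems. A first-order learner cannot simulate the runs it competes with, because it never sees their gradients. A related difficulty arises when combining bandit algorithms [11].

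We show that the answer is no, and we find exactly what is possible. The bound $\tilde O(1+\|u\|T^a+\eta T^b)$ is achievable precisely when $a\ge1/2$, $b\ge4/3$ and $a+b\ge2$ (Theorem 8). Section 2 proves the lower bounds. It also gives losses on which gradient descent with $\eta=1/\sqrt T$ beats RescaledExp by a constant per round. Section 3 gives a matching algorithm. Section 4 shows that the target $(a,b)=(1/2,1)$ is achievable when the gradient may be requested away from the point played.

## 2 Lower Bounds with Unknown $\eta$

Throughout this section $\dim W>3T$. The bounds remain true if the learner sees $\ell_t$ on an arbitrarily small neighborhood of $w_t$.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $\eta>0$ and $3\eta\le\rho\le c\eta T$. Suppose a first-order learner is either*

*(a) deterministic, with $R_T(0)\le c\eta T$ on every loss sequence, or*

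*(b) randomized, with $\mathbb E R_T(0)\le c\eta/T^2$ on every fixed loss sequence.*

*Then there are a fixed sequence of differentiable losses and a point $u$ such that the $(u,\eta)$-run satisfies $\max_t\|y_t\|\le\rho$ and*
$$\mathbb E R_T(u,\eta)\ge cT\sqrt{\eta\rho}.$$
*If $\rho\le c\eta T^{2/3}$, we may take $u=0$. In that case the largest $\rho$ gives $\mathbb E R_T(0,\eta)=\Omega(\eta T^{4/3})$.*

For example, take $\rho=1$ and $\eta=1/\sqrt T$. Gradient descent starts at the origin, stays in the unit ball, and beats the learner by $\Omega(T^{3/4})$. Hypothesis (a) is tight up to its constant, since gradient descent itself has $R_T(0)\le\eta T/2$.

The adversary shows the learner linear losses and steers the run with walls that the learner never touches.

**Lemma 2.** *Let $y_{t+1}=y_t-g_t-n_t$, and suppose that for each $t$ either $n_t=0$ or $n_t\cdot(y_t-w_t)>0$. For every small enough $\delta>0$ there are differentiable, convex, $(\|g_t\|+\|n_t\|)$-Lipschitz losses such that $\ell_t(x)=g_t\cdot x$ near $w_t$, the sequence $y$ is the $(y_1,1)$-run, and $\ell_t(y_t)\le g_t\cdot y_t+\delta$.*

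*Proof.* Take $\delta$ smaller than all the positive numbers $n_t\cdot(y_t-w_t)$. Let $\chi$ be convex and differentiable, with $\chi=0$ on $(-\infty,-\delta]$ and $\chi'=1$ on $[0,\infty)$. Set
$$\ell_t(x)=g_t\cdot x+\chi\big(n_t\cdot(x-y_t)\big),$$
omitting the second term if $n_t=0$. That term vanishes near $w_t$. At $y_t$ it has gradient $n_t$ and value at most $\delta$. ∎

A deterministic learner behaves on these losses exactly as it does on the linear losses $g_t$. It therefore suffices to make $\sum_t g_t\cdot(w_t-y_t)$ large.

Following the classical orthogonal constructions [12, 13], call a unit vector *fresh* in round $t$ if it is orthogonal to $w_1,\dots,w_t$ and to all earlier fresh vectors. Write $\hat w=w/\|w\|$, with $\hat 0=0$.

*Proof of Theorem 1.* We construct $C_0$-Lipschitz losses, where $C_0=3000$, and a run with rate 1. Replacing $\ell(x)$ by $(\eta/C_0^2)\ell(C_0x/\eta)$ gives 1-Lipschitz losses and rate $\eta$. This multiplies distances by $\eta/C_0$ and regret by $\eta/C_0^2$.

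Let $r=C_0\rho/(7\eta)\ge900$, and let $B$ be the learner's bound on $R_T(0)$ in the new units. By decreasing $c$, we can make $B/T$ and $r/T$ smaller than any given constant. The same holds for $r^{3/2}/T$ when $\rho\le c\eta T^{2/3}$. We must keep $\|y_t\|\le7r$ and force regret $\Omega(T\sqrt r)$. We first treat (a).

Write $y=p+se_0$. The unit vector $e_0$ is chosen after the game, orthogonal to every $w_t$ and every fresh vector. We call $|s|$ the *reserve*. Initially $p=0$. We start with $s=0$ if $\rho\le c\eta T^{2/3}$, and with $s=2r$ otherwise.

Call $g_t\cdot w_t$ the *charge* of round $t$. Every charge will be nonnegative. The charges sum to at most $B$, by the learner's guarantee on linear losses.

The game is divided into stages, each beginning and ending with $p=0$. We describe a stage that begins with $s\ge0$; for $s<0$, reverse $e_0$.

**Case 1: $s<900$ (a kick).** In the first round take $g=e$ fresh and $n=0$, so that $p$ becomes $-e$. In the second round:

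- If $-e\cdot w\ge1/2$, take $g=-e$ and $n=0$. The kick *fails*. The reserve is unchanged, the charge is at least $1/2$, and $g\cdot(w-y)\ge-1/2$.
- Otherwise take $g=0$ and $n=-e+(s+1800)e_0$. Then $n\cdot(y-w)\ge1+e\cdot w>1/2$, and the reserve becomes $1800$.

**Case 2: $s>4r$ (a trim).** For one round take $g=0$ and $n=14e_0$. Then $n\cdot(y-w)=14s>1/2$, and the reserve drops by 14.

**Case 3: $900\le s\le4r$ (a block).** Let $\bar s$ be the initial reserve, $k=\lfloor\bar s/28\rfloor\ge32$ and $\mu=1/\sqrt{8k}$. We will keep $\|p\|\le k$.

A round with $\|w\|>\bar s$ is a *pause*. Take $g=\hat w$ and $n=-g$, so that $y$ stays put. The charge is at least 1, and $n\cdot(y-w)=g\cdot(w-y)\ge\bar s-k>1/2$.

All other rounds are *active*, and the block ends after $2k$ of them. Index them by $j=1,\dots,2k$. Take
$$g_j=e_j+\mu\hat w_j,\qquad e_j\text{ fresh},$$
which has charge $\mu\|w_j\|$.

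These gradients depend on the run only through $\bar s$, so we may define the run after the block is over. If time runs out first, choose the missing fresh vectors arbitrarily. Let
$$v=2\mu\sum_{j=1}^{2k}e_j,\qquad \tau_j=\min(j-1,\,2k+1-j),\qquad p_j=-\tau_jv .$$
Then $\|v\|=1$, $\sum_{j\le 2k}\tau_j=k^2$, and
$$-g_j\cdot p_j\ge2\mu\tau_j-\mu\tau_j=\mu\tau_j.\tag{1}$$

To make the run follow $p_j$, put $m_j=p_j-p_{j+1}-g_j$ and
$$n_j=m_j+\nu_je_0,\qquad \nu_j=\frac{1-m_j\cdot(p_j-w_j)}{s_j},\qquad s_{j+1}=s_j-\nu_j .$$
This gives $n_j\cdot(y_j-w_j)=1$. Since $\|m_j\|\le3$, we have $|\nu_j|\le(1+3k+3\bar s)/s_j\le7$ whenever $s_j\ge\bar s/2$. By induction, $|s_j-\bar s|\le14k\le\bar s/2$ throughout the block.

In all three cases $\|y\|\le7r$ and $\|g\|+\|n\|\le C_0-1$.

**The reserve grows unless the learner pays.** Consider a completed block with total charge $\beta$, and let $\Delta$ denote change over the block. We have
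$$s_{j+1}^2\ge s_j^2-2+2m_j\cdot p_j-6\|w_j\|.$$
The path $p_j$ is closed and has unit steps, so $\sum_j(p_j-p_{j+1})\cdot p_j=k$. With (1), this gives $\sum_jm_j\cdot p_j\ge k+\mu k^2$. Since $\mu k\ge2$ and $1/\mu=8\mu k$,
$$\Delta(s^2)\ge2\mu k^2-2k-6\beta/\mu\ge\mu k\,(k-48\beta).$$
By the mean value theorem, $\Delta(s^{3/2})=\frac34\xi^{-1/2}\Delta(s^2)$ for some $\xi\in[\bar s/2,3\bar s/2]$. From $28k\le\bar s\le29k$ we get $\frac34\xi^{-1/2}\mu k\in[\frac1{25},\frac1{14}]$. The block lasts at most $2k+\beta$ rounds, so
$$\Delta(|s|^{3/2})\ge\frac{\text{length of the stage}}{50}-5\beta.\tag{2}$$
Inequality (2) also holds for every completed kick, whether or not it fails.

**Most rounds have a large reserve.** Call a stage *low* if it begins with reserve below $r$. Such a stage ends with reserve at most $2r$. Let $\phi=\min(|s|,2r)^{3/2}$.

Over a completed low stage, $\phi$ obeys (2). Over any other completed stage, it decreases by at most $5\beta$. Its total increase is at most $(2r)^{3/2}$ if we started from $s=0$, and at most zero if we started from $s=2r$. Completed low stages therefore occupy at most $T/4$ rounds when $c$ is small.

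Let $N$ be the number of active rounds in completed blocks that are not low. Trims occur only after such blocks, and a block with $2k$ active rounds is followed by at most $k$ trims. There are at most $B$ pauses, and an unfinished stage has at most $r$ other rounds. Hence
$$T\le T/4+3N/2+B+r,$$
which gives $N\ge T/3$.

By (1), each block counted in $N$ contributes at least $\mu k^2=2k\sqrt{k/32}$ to $\sum_t g_t\cdot(w_t-y_t)$, and it has $k\ge r/29$. The only negative contributions come from failed kicks, of which there are at most $2B$. Therefore
$$\sum_tg_t\cdot(w_t-y_t)\ge\frac T3\sqrt{\frac r{928}}-B\ge\frac{T\sqrt r}{100}.\tag{3}$$
Lemma 2 completes the proof under (a).

**Randomized learners.** Carry out the construction against the learner $w_t\equiv0$. Each $g_t$ is then zero or a new fresh vector, each nonzero $n_t$ satisfies $n_t\cdot y_t>1/2$, and $\sum_tg_t\cdot y_t\le-T\sqrt r/100$. Multiply the fresh vectors by independent random signs throughout the construction. This preserves all inner products.

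Now let $w_t$ be the plays of the randomized learner on the linear losses $g_t$. We claim that $\mathbb E\|w_t\|\le B$. By induction the earlier plays are integrable. Their expected losses are zero, because the sign of $g_i$ is independent of $w_i$. Applying the learner's guarantee to the sequence that continues with the loss $\|x\|$ in round $t$, and with zero afterwards, proves the claim.

Take the losses of Lemma 2 with $\delta=1/(4T)$, and add $\chi(\|x\|-8r)$ to each. The run is unchanged, and now $\ell_t\ge-8r$ everywhere. These losses are linear on a neighborhood of the ball of radius $1/(8C_0)$.

By Markov's inequality, some $w_t$ leaves that ball with probability at most $8C_0BT$. If none does, the learner makes the same plays on both sequences. Its expected loss on the new sequence is thus at least
$$-BT-(8rT)(8C_0BT).$$
Under (b) we have $B=cC_0^2/T^2$, so this is at least $-T\sqrt r/400$ for small $c$. The run has loss at most $-T\sqrt r/100+1/4$. Some choice of signs therefore gives expected regret $\Omega(T\sqrt r)$. ∎

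The exponent has a simple origin. A run with reserve $s$ can anticipate about $s$ future gradients, which earns it about $\sqrt s$ per round. These earnings also increase $s^2$. Hence $s$ grows like $t^{2/3}$, and the earnings total $T^{4/3}$.

To go beyond radius $\eta T^{2/3}$, Theorem 1 starts the run away from the origin. For deterministic learners with small ordinary regret, this is unnecessary: the learner's own movement can be used to build the reserve.

**Theorem 3.** *Let $T\ge32$, $\eta>0$ and $T^{-1/2}\le\mu\le1/4$. Let $e$ be a unit vector and $u=4\eta Te$. Suppose a deterministic first-order learner has $R_T(u)\le\mu\|u\|T/10$ on all linear losses with $g_t\in\{0,-\mu e\}$. Then there are differentiable losses on which*
$$R_T(0,\eta)\ge\frac{\eta T}{65\mu}.$$
*After the first nonzero gradient, no observed gradient has more than twice the largest earlier norm.*

*Proof.* Rescale so that $\eta=1$, and set $r=\sqrt T/(16\mu)\le T/16$.

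**Phase 1.** Write $y=pe+se_0$ with scalars $p$ and $s$, both initially zero. The unit vector $e_0$ will be orthogonal to $e$ and to every play of this phase. Let $\lambda=e\cdot w-p$. While $s<r$, take
$$g=\begin{cases}-\mu e&\lambda\le s\\0&\lambda>s,\end{cases}\qquad n=\begin{cases}0&\lambda\le0\\-\frac12(e+\theta e_0)&\lambda>0,\end{cases}$$
where $\theta=\frac12\min(1,\lambda/s)$, and $\theta=\frac12$ if $s=0$. Then $\|g\|+\|n\|\le1$. When $\lambda>0$ we have $n\cdot(y-w)=(\lambda-\theta s)/2>0$, and $s$ increases by $\theta/2$.

If $0<\lambda\le s$, then $s^2$ increases by at least $\lambda/2$. So in every round, $g\cdot(w-y)$ is at least $-2\mu$ times the increase in $s^2$.

The phase ends within $\lceil T/2\rceil$ rounds. Suppose it does not. Each round with $\lambda>s$ raises $s$ by $1/4$, so there are at most $4r\le T/4$ such rounds. At least $T/4$ other rounds have $g=-\mu e$ and $e\cdot w\le p+s\le2T$. Continuing with zero gradients gives $R_T(u)\ge\mu T^2/2=\mu\|u\|T/8$ on the linear losses, a contradiction. At the end of the phase, $r\le s\le2r$.

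**Phase 2.** In the $j$th remaining round take $n=0$ and $g=\min(1,2^{j-1}\mu)e_j$, where $e_j$ is fresh and orthogonal to $e$. The sum $G$ of these gradients has $\|G\|\ge\sqrt T/2$. Define $e_0=-G/\|G\|$, which has the required orthogonality. In this phase the learner pays zero and the run pays $-s\|G\|$. Altogether,
$$\sum_tg_t\cdot(w_t-y_t)\ge\frac{s\sqrt T}2-2\mu s^2\ge\frac{r\sqrt T}4=\frac T{64\mu}.$$
Now apply Lemma 2. ∎

A learner with ordinary regret about $S\|u\|$ meets the hypothesis with $\mu\approx S/T$, and so trails the run by order $\eta T^2/S$. A learner that adapts to an unknown gradient scale is more exposed. If its regret against $u$ is at most $\frac1{10}\|u\|T\max_t\|g_t\|$ on these sequences, we may take $\mu=T^{-1/2}$ and obtain $\Omega(\eta T^{3/2})$.

**Corollary 4.** *For all large $T$, there are 1-Lipschitz convex losses on which RescaledExp has $R_T(0,1/\sqrt T)\ge T/65$.*

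*Proof.* Take $\mu=\eta=T^{-1/2}$. After receiving $j$ gradients equal to $-\mu e$, and otherwise zeros, RescaledExp plays $(\exp(\sqrt j/2)-1)e$. It passes $u$ after $O(\log^2T)$ such gradients, so $R_T(u)=O(\mu\|u\|\log^2T)$. Theorem 3 applies. ∎

The observed gradients here at most double, so this gap is distinct from the penalty for sudden jumps found in [1].

## 3 Ratchet

Our algorithm, Ratchet, plays the sum of two gradient descents with a common rate $\gamma$. The *base* $z$ is unconstrained and is never restarted. The *scout* $x$ is confined to a small ball. The rate increases only when the scout has earned enough to pay for the larger rate over the whole game. We call a period of constant rate an *epoch*, and write $\gamma_{(i)}=4^i\epsilon/T^2$ for the rate in epoch $i\ge0$.

Raising the rate at a profit threshold is the reward-doubling idea of Streeter and McMahan [3], and adding iterates is a device of Cutkosky [14]. The new feature is that only the scout's profit counts. The base's profit is not safe to spend, because an unseen run may have earned just as much.

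> **Algorithm 1: Ratchet**
>
> **Input:** $T$, $S\in[T^{1/2},T^{2/3}]$, $\epsilon>0$.
>
> **Initialize:** $\gamma\gets\epsilon/T^2$, $z\gets0$, $x\gets0$, $P\gets0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $w_t=z+x$ and receive $g_t\in\partial\ell_t(w_t)$.
> 2. $P\gets P-g_t\cdot x$.
> 3. $z\gets z-\gamma g_t$.
> 4. $x\gets$ the projection of $x-\gamma g_t$ onto the ball of radius $\gamma T/S$ about $0$.
> 5. **If** $P\ge60\gamma T$: set $\gamma\gets4\gamma$, $x\gets0$, $P\gets0$.

The input $S$ selects a point on the frontier, and one may always take $\epsilon=1$. Let $\Lambda=\log(2+T+(\|u\|+\eta)/\epsilon)$.

**Theorem 5.** *For every loss sequence, and simultaneously for all $u\in W$ and $\eta\ge0$, Ratchet satisfies*
$$R_T(u,\eta)=O\!\left(\epsilon+\Big(\|u\|S+\frac{\eta T^2}S\Big)\Lambda^2\right).$$

The proof uses two lemmas. Let $\gamma_t$ be the rate in round $t$, and let $\Pi$ be the sum of all increments of $P$. The first lemma says that this profit pays for the rates used.

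**Lemma 6.** *If $P\ge-\gamma T/2$ at all times, then $13\sum_t\gamma_t-\Pi\le14\epsilon$.*

*Proof.* We have $\sum_t\gamma_t\le\gamma_TT$, and the last epoch has profit at least $-\gamma_TT/2$. If there is only one epoch, then $\gamma_TT\le\epsilon$ and we are done. Otherwise the preceding epoch earned at least $15\gamma_TT$, and all earlier epochs had positive profit. ∎

The second lemma says that no slowly moving sequence can earn much within one epoch.

**Lemma 7.** *Ratchet always has $P\ge-\gamma T/2$. Moreover, let $I$ be an initial segment of an epoch. If $\|v_t\|\le r$ and $\|v_{t+1}-v_t\|\le\eta$ on $I$, then*
$$\Big|\sum_{t\in I}g_t\cdot v_t\Big|\le62rS+\frac{2\eta T^2}S.$$

*Proof.* Let $D=\gamma T/S$. Consider any sequence $v'_t$ in the scout's ball, with path length $V$. The usual telescoping argument for projected gradient descent [2] gives
$$\sum_Ig_t\cdot(x_t-v'_t)\le\frac{\|v'_{\min I}\|^2+4DV}{2\gamma}+\frac{\gamma T}2 .$$
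Taking $v'=0$ proves the first claim.

For the second, take $v'_t=\pm Dv_t/r$, so that $V\le D\eta T/r$. The stopping rule gives $-\sum_Ig_t\cdot x_t\le60\gamma T+D\le61\gamma T$. Also $D^2/\gamma\le\gamma T$. Hence
$$\mp\frac Dr\sum_Ig_t\cdot v_t\le62\gamma T+\frac{2D^2\eta T}{\gamma r}.$$
Multiply by $r/D$. ∎

*Proof of Theorem 5.* Fix a run and let $d_t=z_t-y_t$. By convexity,
$$R_T(u,\eta)\le\sum_tg_t\cdot d_t-\Pi.\tag{4}$$
Monotonicity of subgradients gives $(g_t-h_t)\cdot(d_t+x_t)\ge0$, and hence $(g_t-h_t)\cdot d_t\ge-2\gamma_tT/S$. Expanding $d_{t+1}=d_t-\gamma_tg_t+\eta h_t$, we obtain
$$\|d_{t+1}\|^2\le\|d_t\|^2-2(\gamma_t-\eta)\,g_t\cdot d_t+\frac{4\eta\gamma_tT}S+(\gamma_t+\eta)^2.\tag{5}$$

Let $J\ge0$ be the least integer with
$$\rho:=\gamma_{(J)}S\ge\max\big(\|u\|,\ 2\eta T^2/S^2\big).$$
Then $J=O(\Lambda)$. Since $S^3\le T^2$, we also have $\gamma_{(J)}\ge2\eta$. Let $t_\star$ be the first round of epoch $J$, or $T+1$ if there is none.

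**Rounds before $t_\star$.** Let $I$ be an initial segment of one of these epochs. Lemma 7 with constant $v$ gives $\|\sum_Ig_t\|\le62S$. Summing the geometric rates, we get $\|z_t\|\le21\rho$ for $t\le t_\star$. Next,
$$\sum_Ig_t\cdot z_t=z_{\min I}\cdot\sum_Ig_t-\frac\gamma2\Big(\Big\|\sum_Ig_t\Big\|^2-\sum_I\|g_t\|^2\Big).$$
This has absolute value $O(\rho S)$, because $T\le S^2$ and $\gamma S\le\rho$.

Put $r=\max_{t\le t_\star}\|d_t\|$, so that $\|y_t\|\le r+21\rho$. Applying Lemma 7 to $y_t$ and using $2\eta T^2/S\le\rho S$, we conclude that
$$\Big|\sum_Ig_t\cdot d_t\Big|=O\big((r+\rho)S\big).\tag{6}$$

Now sum (5) up to any round before $t_\star$. The coefficient $\gamma_t-\eta$ is constant in each of at most $J$ epochs, and has absolute value at most $\rho/S$. The last two terms of (5) total at most $3\rho^2$, and $\|d_1\|\le\rho$. Thus
$$r^2\le4\rho^2+O\big(J\rho(r+\rho)\big),$$
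so $r=O((J+1)\rho)$. By (6), $\sum_{t<t_\star}g_t\cdot d_t=O((J+1)^2\rho S)$.

**Rounds from $t_\star$ on.** Here $2(\gamma_t-\eta)$ is nondecreasing and at least $\gamma_t$. Divide (5) by it and sum:
$$\sum_{t\ge t_\star}g_t\cdot d_t\le\frac{r^2}{\gamma_{(J)}}+\frac{4\eta T^2}S+\frac94\sum_t\gamma_t=O\big((J+1)^2\rho S\big)+\frac94\sum_t\gamma_t .$$

By (4) and Lemma 6, $R_T(u,\eta)=O(\epsilon+(J+1)^2\rho S)$. If $J=0$, then $\rho S\le\epsilon$. Otherwise, minimality of $J$ gives $\rho S\le4\|u\|S+8\eta T^2/S$. ∎

The upper and lower bounds now meet.

**Theorem 8.** *Let $W$ be infinite-dimensional. There is a first-order learner with*
$$\mathbb E R_T(u,\eta)\le\tilde O\big(1+\|u\|T^a+\eta T^b\big)$$
*for all $T$, $u$, $\eta$ and all fixed loss sequences if and only if $a\ge1/2$, $b\ge4/3$ and $a+b\ge2$. When such a learner exists, it can be taken deterministic.*

*Proof.* For sufficiency, use Theorem 5 with $S=T^{\min(a,2/3)}$.

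For necessity, $a\ge1/2$ is the classical lower bound from linear losses with random signs. Take $\eta=T^3$, so that hypothesis (b) of Theorem 1 holds for large $T$. The choice $\rho=c\eta T^{2/3}$ and $u=0$ gives $b\ge4/3$. This also proves $a+b\ge2$ when $a\ge2/3$.

Otherwise, fix $a'\in(a,2/3)$ and take $\rho=\eta T^{2-2a'}$. Theorem 1 gives
$$cT^{2-a'}\le\tilde O\big(T^{2-2a'+a}+T^b\big).$$
The first term on the right has a smaller exponent than the left side, so $b\ge2-a'$. Let $a'$ decrease to $a$. ∎

## 4 Choosing the Query Point

The lower bounds exploit the fact that the learner must play a point in order to see the gradient there. If we remove only this requirement, as Avner, Mannor and Shamir [16] did for bandits, the polynomial price disappears.

**Theorem 9.** *There is a randomized learner that requests one subgradient of each $\ell_t$ at a point of its choice after playing $w_t$, observes nothing else, and satisfies*
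$$\mathbb E R_T(u,\eta)=O\big(\epsilon+(\|u\|\sqrt T+\eta T)\Lambda^6\big)$$
*for every fixed loss sequence and all $u$ and $\eta$.*

The proof is in Appendix A. It uses the following comparison between gradient descents. The computation extends the one for equal rates in the stability analysis of Bassily et al. [15].

**Lemma 10.** *Let $g\in\partial\ell(x)$, $h\in\partial\ell(y)$, $x'=x-\gamma\tilde g$ and $y'=y-\eta h$, where $\tilde g$ is any vector and $\gamma,\eta\ge0$. Then*
$$\|x'-y'\|^2\le\|x-y\|^2-2(\gamma-\eta)\big(\ell(x)-\ell(y)\big)+2\gamma(g-\tilde g)\cdot(x-y)+(\gamma\|\tilde g\|+\eta)^2.\tag{7}$$
*Consequently, if $\gamma\ge2\eta$ and $\gamma>0$, the loss of a $(u',\gamma)$-run exceeds that of a $(u,\eta)$-run by at most $\|u-u'\|^2/\gamma+\frac94\gamma T$. This remains true if the second run uses any nonincreasing rates in $[0,\eta]$.*

*Proof.* Expand the square and use $h\cdot(x-y)\le\ell(x)-\ell(y)\le g\cdot(x-y)$. For the consequence, take $\tilde g=g$, divide by the nondecreasing quantity $2(\gamma-\eta_t)\ge\gamma$, and sum. ∎

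In particular, Theorems 5 and 9 also hold against every nonincreasing schedule of rates bounded by $\eta$.

## 5 Conclusions

Matching the regret bound of tuned gradient descent costs logarithmic factors. Matching its loss costs a first-order learner a factor $T^{1/3}$, which rises to $T^{1/2}$ if the learner also keeps optimal regret against fixed points. Ratchet attains these rates and every optimal trade-off between them. One freely placed gradient query per round removes the polynomial cost.

Our algorithms use $T$ and a Lipschitz bound, and we have not optimized their logarithmic factors. Our lower bounds use adversarial losses in high dimension, so they do not contradict the experiments in [1]. The frontier in fixed dimension remains open, as does the frontier against coordinate-wise methods such as AdaGrad.

## References

[1] A. Cutkosky and K. Boahen. Online convex optimization with unconstrained domains and losses. NIPS 2016; arXiv:1703.02622.

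[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[3] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NIPS 2012.

[4] F. Orabona and D. Pál. Coin betting and parameter-free online learning. NIPS 2016.

[5] A. Cutkosky and K. Boahen. Online learning without prior information. COLT 2017.

[6] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT 2020.

[7] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.

[8] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT 2022.

[9] E. C. Hall and R. M. Willett. Dynamical models and tracking regret in online convex programming. ICML 2013.

[10] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM Journal on Computing, 2017.

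[11] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT 2017.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] J. Abernethy, P. L. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.

[14] A. Cutkosky. Combining online learning guarantees. COLT 2019.

[15] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.

[16] O. Avner, S. Mannor and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML 2012.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.

## A Proof of Theorem 9

### A.1 The algorithm

We keep Ratchet's base $z$, initial rate, and rule for ending epochs. We replace its scout by points $x^1,x^2,\dots$ with scalar *stakes* $\beta_1,\beta_2,\dots$. Let
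$$q_m=\frac1{m(m+1)},\qquad\rho_m=2^m\gamma\sqrt T .$$
Each epoch begins with $x^m=z$, $\beta_m=0$ and $P=0$. In each round, play
$$w=z+\sum_m\frac{\beta_m}{\rho_m}(x^m-z).$$
Only finitely many stakes are nonzero. Draw $m$ with probability $q_m$, and perform one of the following three operations, chosen uniformly at random:

1. Query $g$ at $z$, and set $z\gets z-3\gamma g$.
2. Query $g$ at $x^m$, and set $x^m\gets x^m-3\rho_mg/\sqrt T$.
3. Query $g$ at a uniform point of the segment $[z,x^m]$, and let $\xi=g\cdot(z-x^m)/\rho_m$. Add $3\beta_m\xi/q_m$ to $P$. Then replace $\beta_m$ by the projection of $\beta_m+\gamma q_m\xi/3$ onto $[0,q_m\gamma\sqrt T]$.

Finally, project every $x^m$ onto the ball of radius $\rho_m$ about the new $z$, and test whether the epoch ends.

### A.2 The stakes

We have $|\xi|\le1$. Integrating along the segment, as in [17], shows that $\rho_m\xi$ has mean $\ell_t(z)-\ell_t(x^m)$. The weights $\beta_m/\rho_m$ sum to at most 1. By Jensen's inequality, the conditional mean of the increment of $P$ is therefore at most $\ell_t(z_t)-\ell_t(w_t)$. Writing $\Delta_t=\ell_t(z_t)-\ell_t(y_t)$, we get
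$$\mathbb E R_T(u,\eta)\le\mathbb E\Big[\sum_t\Delta_t-\Pi\Big].\tag{8}$$

Fix an initial segment of an epoch. Let $N_m$ count its rounds that use operation 3 with index $m$, and let $A_m$ be the sum of $3\xi/q_m$ over those rounds. Each stake follows projected gradient ascent. So for every $\beta\in[0,q_m\gamma\sqrt T]$, index $m$ contributes at least
$$\beta A_m-\frac{9\beta^2}{2\gamma q_m^2}-\frac{\gamma N_m}2$$
to $P$. Taking $\beta=0$ for all indices gives $P\ge-\gamma T/2$, so Lemma 6 applies.

The stopping rule gives $P\le63\gamma T$. Taking $\beta=q_m\gamma\sqrt T$ for one index and zero for the others, we obtain
$$A_m\le68\sqrt T/q_m.\tag{9}$$

### A.3 The base

Let $J\ge1$ be least with $2\gamma_{(J-1)}\ge\max(2\eta,\|u\|/\sqrt T)$. By Lemma 10, we may replace the given run by a run from the origin with rate $2\gamma_{(J-1)}$, at a cost of $O(\gamma_{(J-1)}T)$. From now on, $y$ and $\eta$ denote this new run and its rate.

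Put $\lambda=J+\log T=O(\Lambda)$. It suffices to prove expected regret $O(\epsilon+\eta T\lambda^6)$. Indeed, for $J=1$ this is $O(\epsilon)$, and for $J>1$ it gives the theorem by minimality of $J$.

Let $d_t=z_t-y_t$, and let $t_\star$ be the first round of epoch $J$, or $T+1$ if there is none. Then $\gamma_t\le\eta/2$ before $t_\star$, and $\gamma_t\ge2\eta$ from $t_\star$ on.

The base uses an unbiased subgradient estimate of norm at most 3. For $t\ge t_\star$, divide (7) by $2(\gamma_t-\eta)$ and sum. This gives
$$\mathbb E\sum_{t\ge t_\star}\Delta_t\le\mathbb E\Big[\frac{\|d_{t_\star}\|^2}{2\eta}+13\sum_t\gamma_t\Big].$$
By (8) and Lemma 6, it remains to bound the mean of
$$X=\sum_{t<t_\star}\Delta_t+\frac{\|d_{t_\star}\|^2}{2\eta}.$$
Since $\|d_t\|\le\frac52\eta T$ for $t\le t_\star$, we always have $X=O(\eta T^2)$. We will show that $X\le O(\eta T\lambda^6)$ with probability at least $1-2/T$.

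Let $K$ be a large universal constant. Choose the integer $N$ so that
$$\rho:=2^N\gamma_{(0)}\sqrt T\in\big[K\eta\sqrt T\lambda^3,\ 2K\eta\sqrt T\lambda^3\big).$$
Then $M:=2N^2=O(\lambda^2\log^2K)$. In each epoch $i<J$, the scout with index $m=N-2i\ge1$ has radius $\rho$ and $1/q_m\le M$. Call this scout $x_t$. It takes steps of rate $\alpha=q_m\rho/\sqrt T$ along unbiased subgradient estimates of norm at most $3/q_m$. For large $K$ we have $\alpha\ge2\eta$.

Let $\sigma$ be the smaller of $t_\star$ and the first time that $\|d_t\|>\rho$. For $t<\sigma$, the point $y_t$ lies in this scout's ball, so projection does not increase the scout's distance to $y_t$. The scout also begins each such epoch within distance $\rho$ of the run.

Let $I\subset[1,\sigma)$ be an initial segment of an epoch. Inequalities (7) and (9) give, respectively,
$$\sum_I\ell_t(x_t)-\ell_t(y_t)\le14M\rho\sqrt T+\sum_I\zeta_t,$$
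$$\sum_I\ell_t(z_t)-\ell_t(x_t)\le68M\rho\sqrt T+\sum_I\zeta'_t.$$
Here $\zeta_t=\frac{\alpha}{\alpha-\eta}(g-\tilde g)\cdot(x_t-y_t)$, and $\zeta'_t$ is the conditional mean of the increment of $\rho A_m$ minus that increment. Both are martingale differences of size $O(M\rho)$. Adding over epochs, we have for all $t<\sigma$
$$\sum_{j\le t}\Delta_j\le82JM\rho\sqrt T+Z_t,\tag{10}$$
where $Z$ is a martingale, stopped at $\sigma$, with increments $O(M\rho)$.

Next apply (7) to the base. Before $t_\star$, the weights $\eta-\gamma_t$ are positive and nonincreasing. Summation by parts gives, for $t<\sigma$,
$$\|d_{t+1}\|^2\le2\eta\max_{0\le t'\le t}\sum_{j\le t'}\Delta_j+Z'_t+7\eta^2T,\tag{11}$$
where $Z'$ is a stopped martingale with increments $O(\eta\rho)$.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-2/T$ we have both $\max_tZ_t\le O(M\rho\sqrt{T\log T})$ and $\max_tZ'_t\le O(\eta\rho\sqrt{T\log T})$. On this event the right side of (10) is at most $O(\lambda M\rho\sqrt T)$, and (11) gives
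$$\|d_\sigma\|^2=O(\eta\lambda M\rho\sqrt T)=O\Big(\frac{\log^2K}K\Big)\rho^2,$$
with constants independent of $K$. For large $K$ this is at most $\rho^2$, which forces $\sigma=t_\star$. Then (10) and the last display give $X\le O(\lambda M\rho\sqrt T)=O(\eta T\lambda^6)$. ∎
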